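# Repeated Prior Forgetting in Linear Attention with Frozen Key–Query Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can answer a query by recalling its task prior or by learning from the demonstrations. For in-context regression with isotropic Gaussian data and a unit-norm task mean, Lee [2025] showed that a one-layer linear transformer with an identity key–query matrix learns the prior once and then forgets it. We keep this data model and population gradient flow from zero value weights, but let the frozen key–query matrix on the covariates be arbitrary. The prior can then be *relearned*, and we determine how often. For task dispersion $b\le1$, dimension $d$ and context length $n$, the largest number of forgetting–relearning cycles of a fixed amplitude has order
$$\min\{d,\ \log^2(1+n/d),\ \log^2(1/b)\},$$
up to an additive constant. When $d$ and $n/d$ are large enough, it is $(1+o(1))\log^2(1/b)/(2\pi^2)$ as $b\to0$. The examples persist when all weights are trained from a suitable large initialization. For general fixed-feature models and general data, the number of cycles is $O(b^{-1/2})$, and linear attention with anisotropic Gaussian data attains this order.

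## 1 Introduction

In-context learning (ICL) combines two abilities. *Task recognition* recalls what was seen in pretraining, and *task learning* fits the demonstrations in the prompt [Pan et al., 2023, Lin and Lee, 2024]. Their balance changes during pretraining.

Lee [2025] gave a solvable model of this change. Tasks are scattered around a common center with dispersion $b$, and a two-parameter linear transformer weighs the center against the demonstrated task. The weight on the center rises and then decays to zero, which is called *prior forgetting*. The weight on the demonstrated task rises monotonically, and with it the generalization gap under irrelevant demonstrations. This is called *in-context overfitting*.

In that analysis the key–query matrix is frozen at the identity. To see how far its conclusions extend, we ask:

> Once the prior is forgotten, can it come back, and how many times?

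We keep the data distribution and the gradient flow, and allow any frozen key–query matrix on the covariates. The training loss is still a convex quadratic. Our results are as follows.

- **Relearning occurs.** For small $b$ and large $d$ and $n/d$, there is a symmetric key–query matrix for which the transformer switches many times between nearly pure task recognition and nearly pure task learning (Theorem 4.2).
- **The examples are optimal.** No frozen matrix gives more cycles, up to constants. When the dimension is not the bottleneck, even the leading constant matches (Theorem 4.1, Corollary 4.3).
- **Positivity prevents cycles.** For a symmetric positive definite matrix and a long enough context, in-context strength never recovers once it starts to fall (Theorem 4.5).
- **Fixed-feature models have a budget.** When such a model is trained from zero, its generalization risk rises by at most $b$ in total, and its in-context strength has total variation at most $\sqrt{1+1/b}$. The second bound is sharp for linear attention with anisotropic data (Theorem 4.6).

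## 2 Related Work

One layer of linear attention can implement a gradient step on the demonstrations [Von Oswald et al., 2023]. For centered tasks, a preconditioned step is optimal and is found by gradient flow from suitable initializations [Ahn et al., 2023, Zhang et al., 2024a]. For noncentral tasks, Zhang et al. [2024b] and Xie et al. [2025] study the gap between linear attention and a gradient step started at the task mean. These results concern optima and convergence. The closest work on the path taken by the two abilities is Lee [2025], whose data model and test risk we use.

Singh et al. [2023] observed that ICL can emerge and then fade, and Chan et al. [2024] explain this with a model that chooses between in-context and in-weight predictors. Wang et al. [2024] measure competition between task recognition and task learning in language models. To our knowledge, no earlier work proves repeated alternation of the two abilities or bounds the number of alternations.

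In ordinary least squares, separated time scales can produce several descents of the test risk [Heckel and Yilmaz, 2021, Bodin and Macris, 2022]. We borrow this idea for Theorem 4.6(iii). In the isotropic model the available range of log-time has length $O(\log(1/b))$, so separated scales give only logarithmically many cycles. The squared logarithm requires cancellation among nearby rates.

Our analytic tools are classical. Integrating the logarithm of a Blaschke product along the real axis goes back at least to Newman [1964]. The exponential cost of log-periodic oscillation in a Laplace transform appears in McWhirter and Pike [1978]. Corollary 4.4 uses the lazy scaling of Chizat et al. [2019].

## 3 Settings

### 3.1 Noncentral Regression with a Linear Transformer

Except in Section 4.4, we use the following assumption of Lee [2025].

**Assumption 3.1 (Isotropic Data).** The covariates $x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,I_d)$ and the task $w\sim\mathcal N(\mu,\sigma^2I_d)$ are independent, with $\|\mu\|=1$. The labels are $y^{(i)}=w^\top x^{(i)}$, and the task dispersion is $b=\sigma^2d>0$.

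Write $x=x^{(n+1)}$ for the query and $G=\frac1n\sum_{i\le n}x^{(i)}x^{(i)\top}$. A single layer of linear self-attention outputs
$$T=\hat w^\top x,\qquad \hat w=(A+qw^\top)\,G\,(p+\kappa w).\tag{1}$$
This is equation (2) of Lee [2025], with the overall sign absorbed into the value weights $\theta=(p,\kappa)\in\mathbb R^{d+1}$. The key–query weights are $A\in\mathbb R^{d\times d}$ and $q\in\mathbb R^d$.

The training risk is $L_{\rm train}=\mathbb E(T-w^\top x)^2$. The generalization risk is $L_{\rm test}=\mathbb E(T-w'^\top x)^2$, where $w'$ is an independent copy of $w$, so that the demonstrations are irrelevant to the query.

In the **frozen model**, $A$ is fixed, $q=0$, and
$$\dot\theta=-\tfrac12\nabla_\theta L_{\rm train},\qquad\theta(0)=0.$$
For $A=I_d$, the vector $p$ stays parallel to $\mu$, and we recover Lee's two-parameter transformer.

### 3.2 Prior Strength and In-Context Strength

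Split the query label as $y=\bar y+\tilde y$, where $\bar y=\mu^\top x$ and $\tilde y=(w-\mu)^\top x$. These random variables are orthogonal in $L^2$, with squared norms $1$ and $b$.

**Definition 3.2 (Strengths).** The *prior strength* $a$ and the *in-context strength* $k$ minimize $\mathbb E(T-a\bar y-ky)^2$. Equivalently,
$$k=\langle T,\tilde y\rangle/b,\qquad a=\langle T,\bar y\rangle-k.\tag{2}$$

For the two-parameter transformer these are exactly Lee's two strengths. For every predictor,
$$L_{\rm test}=b+\|T-\bar y\|^2,\qquad L_{\rm test}-L_{\rm train}=2bk.\tag{3}$$
Every statement about $k$ is therefore also a statement about the generalization gap.

### 3.3 Cycles

**Definition 3.3 (Number of Cycles).** For $f:[0,\infty)\to\mathbb R$ and $\delta>0$, let $N_\delta(f)$ be the largest $N$ for which there are times $t_1<t_1'\le t_2<t_2'\le\dots\le t_{2N}<t_{2N}'$ with
$$(-1)^i\big(f(t_i')-f(t_i)\big)\ge\delta\qquad(1\le i\le2N).$$

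A cycle is a fall by $\delta$ followed by a rise by $\delta$. In the two-parameter transformer, $N_\delta(a)=N_\delta(k)=0$ for every $\delta$.

For $b\le1$, define
$$\ell=\log\frac1b,\qquad\varepsilon=\frac d{n+d+1},\qquad W=\min\Big\{\log\frac1\varepsilon,\ 2\ell\Big\},$$
$$E(u)=\tfrac12\min\{u,\,2\ell-u\},\qquad\Phi(V)=\frac1{\pi^2}\int_0^VE(u)\,du.$$
For $0\le V\le2\ell$ we have $V^2/(8\pi^2)\le\Phi(V)\le V^2/(4\pi^2)$.

## 4 Main Results

We first bound the number of cycles and show that the bound is attained. We then treat positive matrices and general fixed-feature models. All proofs are in Appendix C.

### 4.1 A Limit on Relearning

**Theorem 4.1 (Upper Bound).** *Under Assumption 3.1, let $b\le1$ and $0<\delta<1$. For every $n$, $d$ and $A\in\mathbb R^{d\times d}$, the frozen model satisfies*
$$\max\{N_\delta(a),N_\delta(k)\}\le\min\Big\{\frac{d+1}2,\ \ \Phi(W)+C_\delta(W+2)\log(W+2)\Big\},$$
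*where $C_\delta$ depends only on $\delta$.*

The function $\Phi$ has a simple origin. The strength $k$ is a sum of decaying exponentials, and the terms that decay near time $e^u$ have coefficients of size $O(e^{E(u)})$. Oscillating with angular frequency $\Omega$ in $u$ requires coefficients of size roughly $e^{\pi\Omega/2}$. This allows $E(u)/\pi^2$ cycles per unit of $u$.

### 4.2 Repeated Prior Forgetting

**Theorem 4.2 (Matching Examples).** *There is an absolute constant $C$ with the following property. Under Assumption 3.1, let $b\le1$, $C\le V\le W$ and $d\ge CV^2$, and put $\rho=1/V+V^2/d$. Then there are a symmetric matrix $A$, an interval $[t_{\rm in},t_{\rm out}]$ and a continuous increasing function $\phi$ with*
$$0\le\phi(t_{\rm in})\le1,\qquad\phi(t_{\rm out})\ge2\pi\big(\Phi(V)-CV\log V\big),$$
*such that throughout this interval the frozen model satisfies*
$$\Big|a(t)-\frac{1-\sin\phi(t)}2\Big|+\Big|k(t)-\frac{1+\sin\phi(t)}2\Big|\le C\rho.\tag{4}$$
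*Moreover, there is a subspace $\mathcal S$ of codimension at most $CV^2$ such that, on this interval and for every fixed unit task $w\in\mathcal S$,*
$$\mathbb E_G\big\|\hat w-a(t)\mu-k(t)w\big\|^2\le C\rho^2.\tag{5}$$

By (5), the cycles are visible in the predictions. When $\rho$ is small and we probe with such a task $w$, the transformer outputs approximately $\mu^\top x$, later $w^\top x$, later $\mu^\top x$ again, and so on.

The matrix $A$ is close to the identity on $\mathcal S$. Its other eigenvalues are small and have mixed signs. Each of them slowly pushes $\kappa$ up or down, according to its sign.

**Corollary 4.3 (Maximal Number of Cycles).** *Under Assumption 3.1, let $b\le1$ and $0<\delta<1$. Let $N^*_\delta$ be the maximum of $N_\delta(a)$ over all frozen models. Then*
$$1+N_\delta^*=\Theta_\delta\big(1+\min\{d,W^2\}\big).$$
*If $d\ge C'_\delta W^2$ for a suitable constant $C'_\delta$, then*
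$$N^*_\delta=\Phi(W)+O_\delta\big((W+2)\log(W+2)\big).$$
*Both statements also hold with $k$ in place of $a$.*

In particular, when $d\ge C'_\delta W^2$ and $W\to\infty$,
$$N^*_\delta\sim\frac{\log^2(1/b)}{2\pi^2}\quad\text{if }n\ge\frac d{b^2},\qquad\qquad N^*_\delta\sim\frac{\log^2(n/d)}{4\pi^2}\quad\text{if }n+d+1\le\frac db.$$
For $A=I_d$, the context length does not affect the shape of the trajectory. For general $A$, it limits how often the prior can return.

The cycles survive when the key–query weights are trained as well.

**Corollary 4.4 (Training All Weights).** *Suppose that the frozen model with matrix $A$ has $N_\delta(a),N_\delta(k)\ge N$, and let $0<\delta'<\delta$. For every sufficiently large $R$, gradient flow on all of $(A,q,p,\kappa)$, started anywhere in some neighborhood of $(RA,0,0,0)$, has $N_{\delta'}(a),N_{\delta'}(k)\ge N$.*

### 4.3 Positive Key–Query Matrices

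**Theorem 4.5 (At Most One Peak).** *Under Assumption 3.1, let $A$ be symmetric positive definite with $\lambda_{\min}(A)\ge\|A\|_F/\sqrt{n+1}$. In the frozen model there is $t_*\in(0,\infty]$ such that $k$ increases before $t_*$ and is nonincreasing after it. In particular, $N_\delta(k)=0$ for all $\delta>0$.*

Every fixed symmetric positive definite matrix meets the condition once $n$ is large enough.

### 4.4 General Data and Fixed-Feature Models

We now drop Assumption 3.1. Let the task be any random function $f_w$, and let the query $x$ be independent of the task and the demonstrations. Put $y=f_w(x)$, $\bar y=\mathbb E_wf_w(x)$ and $\tilde y=y-\bar y$. Assume $\|\bar y\|=1$ and $\|\tilde y\|^2=b\in(0,\infty)$. Formulas (2) and (3) still apply.

A *fixed-feature model* is $T=\theta^\top\varphi$, where $\varphi$ is a fixed finite vector of square-integrable functions of the prompt. The frozen model is one example. A deep transformer in which only the linear readout is trained is another.

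**Theorem 4.6 (Variation Budget).** *Let $B=\sqrt{1+1/b}$. For every fixed-feature model trained by gradient flow on $L_{\rm train}$ from $\theta=0$:*

*(i) The total increase of $L_{\rm test}$ over $[0,\infty)$ is at most $b$.*

*(ii) The total variations of $k$ and $a+k$ are at most $B$ and $\sqrt{1+b}$, respectively. Hence $N_\delta(k)\le B/(2\delta)$ and $N_\delta(a)\le(B+\sqrt{1+b})/(2\delta)$.*

*Conversely:*

*(iii) Let $b,\delta>0$, and let $N$ be an integer with $1\le N<(B-1)/(2\delta)$. In dimension $2N+1$ there are a Gaussian covariate distribution, a Gaussian task distribution with rank-one covariance, a finite $n$ and a diagonal $A$ such that $\|\bar y\|=1$, $\|\tilde y\|^2=b$, and the frozen model has $N_\delta(k)\ge N$. The total variation of $k$ can be made arbitrarily close to $B$.*

Since $a+k$ has bounded variation, the examples in (iii) also give $\Omega_\delta(b^{-1/2})$ cycles of $a$ as $b\to0$. Removing Assumption 3.1 thus raises the maximal count from order $\log^2(1/b)$ to order $b^{-1/2}$.

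By (i), the size of in-context overfitting leaves much less room for improvement. In the two-parameter transformer with $n\to\infty$, we have $L_{\rm test}=b+(a+k-1)^2+bk^2$. For small $b$, Lee's explicit solution gives $k=\frac12+o(1)$ and $a+k=1+O(b)$ at time $\log(1/b)$, and it ends at $(a,k)=(0,1)$. Its risk therefore already rises by $(\frac34-o(1))b$.

## 5 Conclusion

Prior forgetting need not be permanent, even with isotropic Gaussian data and a convex training loss. For frozen key–query matrices we found the order of the maximal number of returns, and its leading constant when the dimension is large enough.

These are worst-case results. The examples are finely tuned and need very small dispersion, and we do not claim that they are typical. Our upper bounds do not cover trained key–query weights. Whether training those weights from a small initialization can produce many cycles remains open.

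## A Loss and Flow of the Frozen Model

The case $A=0$ is trivial, so let $A\ne0$. For symmetric $M$, Gaussian fourth moments give $\mathbb E[GMG]=\frac{n+1}nM+\frac{\operatorname{tr}M}nI$. Hence
$$H:=\mathbb E[GA^\top AG]=\frac{n+1}nA^\top A+\frac{\|A\|_F^2}nI.$$
Multiplying $A$ by a positive constant only rescales time in the evolution of $T$. We therefore normalize $\|A\|_F^2=n\varepsilon$. With $\tau=\operatorname{tr}(A)/d$, this gives
$$H=\tfrac{n+1}nA^\top A+\varepsilon I,\qquad\operatorname{tr}H=d,\qquad|\tau|\le\|A\|_F/\sqrt d\le1.\tag{6}$$
Put $z=p+\kappa\mu$. Averaging over $w$ yields
$$L_{\rm train}=z^\top Hz-2\mu^\top Az+b(\kappa^2-2\tau\kappa)+1+b.$$
The flow and the strengths are therefore
$$\dot p=A^\top\mu-Hz,\qquad\dot\kappa=\mu^\top\dot p+b(\tau-\kappa),\qquad k=\tau\kappa,\qquad a=\mu^\top Az-k.\tag{7}$$

## B An Oscillating Exponential Sum

Implicit constants in this appendix are absolute.

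**Lemma B.1.** *Let $V\le2\ell$ exceed a sufficiently large absolute constant, and put*
$$D=10\log V,\qquad h_0=e^{-V+D/2},\qquad t_{\rm in}=e^D,\qquad t_{\rm out}=e^{V-D}.$$
*There are a continuous increasing function $\phi$ with $\phi(0)=0$ and a real sum $f(t)=\sum_{j=1}^mc_je^{-h_jt}$, with $m=O(V^2)$ and $h_j\in[h_0,V^{-2}]$, such that:*

*(i) $\phi(t_{\rm in})\le1$ and $\phi(t_{\rm out})\ge2\pi\Phi(V)-O(V\log V)$;*

*(ii) $|f(t)-\frac12e^{-h_0t}\sin\phi(t)|\le2/V$ for all $t\ge0$;*

*(iii) $\sum_j|c_j|\big(\sqrt{h_j}+b/\sqrt{h_j}\big)\le2V^{-2}$.*

*Proof.* **Step 1: the phase.** On $[2D,V-2D]$ we have $E\ge D$. Set $\Omega=\frac{2\vartheta}\pi(E-D)$ there and $\Omega=0$ elsewhere. Here $\vartheta\in(0,1]$ is the largest value for which $\int\Omega$ is a multiple of $2\pi$. Then $\int\Omega=2\pi\Phi(V)-O(VD)$. Define
$$\phi(z)=\int\Omega(v)\,\frac z{z+e^v}\,dv.$$
This function is analytic off a compact part of the negative axis and increasing on $[0,\infty)$.

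Let $\gamma=\pi/2+1/V$. For $|\arg z|\le\gamma$ we have $|z+e^v|\ge\frac12\max\{|z|,e^v\}$. Hence
$$|\phi(z)|\lesssim V|z|e^{-2D},\qquad\Big|\phi(z)-\int\Omega\Big|\lesssim Ve^{V-2D}/|z|.\tag{8}$$
This proves (i).

On the boundary rays of the sector,
$$|\operatorname{Im}\phi(e^{u\pm i\gamma})|=\int\Omega(v)\,\frac{\sin\gamma}{2(\cosh(u-v)+\cos\gamma)}\,dv.$$
As a function of $u-v$, the kernel has integral $\gamma$ and a bounded first absolute moment. Also $\Omega\le\frac2\pi(E-D)_+$, and $E$ is $\frac12$-Lipschitz. For $D\le u\le V-D$, where $D/2\le E(u)\le V/2$, the integral is thus at most
$$\tfrac{2\gamma}\pi(E(u)-D)_++O(1)\le E(u)-D/2+O(1).$$
Together with (8) and $|\sin\zeta|\le e^{|\operatorname{Im}\zeta|}$, this gives
$$|\sin\phi(e^{u\pm i\gamma})|\lesssim\begin{cases}Ve^{u-2D},&u\le D,\\ e^{E(u)-D/2},&D\le u\le V-D,\\ Ve^{V-2D-u},&u\ge V-D.\end{cases}\tag{9}$$

**Step 2: Laplace inversion.** Let $\mathcal C$ be the boundary of the sector, oriented upward. By (8), $\sin\phi(z)$ decays like $1/|z|$ in the sector. For $t>0$, Cauchy's formula and $(t-z)^{-1}=\int_0^\infty e^{-h(t-z)}dh$ give
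$$\tfrac12\sin\phi(t)=\int_0^\infty c(h)e^{-ht}\,dh,\qquad c(h)=\frac1{4\pi i}\int_{\mathcal C}e^{hz}\sin\phi(z)\,dz.$$
The density $c$ is real by conjugate symmetry.

On $\mathcal C$ we have $\operatorname{Re}z\le-|z|/(2V)$. For $\beta\in\{-\frac12,0,\frac12\}$, integrating first in $h$ gives
$$I_\beta:=\int_0^\infty|c(h)|h^\beta dh\lesssim V^{3/2}\int_{\mathbb R}|\sin\phi(e^{u+i\gamma})|\,e^{-\beta u}du.$$
The case $\beta=0$ also justifies the exchange of integrals above and extends the representation to $t=0$. Now insert (9), and use $E(u)\le u/2$, $E(u)\le\ell-u/2$ and $b\le e^{-V/2}$. We obtain
$$I_{1/2}\lesssim V^{5/2}e^{-D/2},\qquad bI_{-1/2}\lesssim V^{5/2}e^{-D/2},\qquad\sqrt{h_0}\,I_0\lesssim V^{3/2}e^{-3D/4}.$$
All three are $O(V^{-5/2})$. Shift the measure $c(h)\,dh$ to the right by $h_0$ and call the result $\nu$. Then
$$\tfrac12e^{-h_0t}\sin\phi(t)=\int e^{-ht}d\nu(h),\qquad\int\big(\sqrt h+b/\sqrt h\big)\,d|\nu|\le V^{-2}.\tag{10}$$

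**Step 3: discretization.** By (10), the part of $\nu$ on $h>V^{-2}$ has total variation at most $1/V$, and we discard it. The rest has total variation at most $h_0^{-1/2}\le e^{V/2}$.

Split $[h_0,V^{-2}]$ into $O(V)$ intervals, each contained in some $[X,2X]$, and let $r=\lceil V\rceil$. On each interval, apply Carathéodory's theorem to the positive and negative parts of $\nu$. It replaces each part by a positive measure with at most $r+1$ atoms and the same moments of orders $0,\dots,r$. In total there are $O(V^2)$ atoms, and they define $f$. The weighted integral in (10) grows by a factor of at most $\sqrt2$, which gives (iii).

For $t\ge0$, the function $h\mapsto e^{-ht}$ is bounded by $1$ on the disc $|h-3X/2|\le3X/2$. By Cauchy's estimates, its Taylor polynomial of degree $r$ at $3X/2$ has error at most $3^{-r}$ on $[X,2X]$. The replacement therefore changes the Laplace transform by at most $2\cdot3^{-r}e^{V/2}\le1/V$. This gives (ii). $\square$

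## C Proofs

### Proof of Theorem 4.1

Implicit constants in this proof depend only on $\delta$. Put $K=\log(W+2)$.

**Step 1: coefficient bounds.** Let $\mathcal H\succ0$ be half the Hessian of $L_{\rm train}$, so that $\theta^\top\mathcal H\theta=z^\top Hz+b\kappa^2$. Let $\theta^*$ be the minimizer. Then $\theta(t)=(I-e^{-t\mathcal H})\theta^*$, and
$$\theta^{*\top}\mathcal H\theta^*=L_{\rm train}(0)-L_{\rm train}(\theta^*)\le2.$$
Both $a'$ and $k'$ are sums of at most $d+1$ real exponentials, so each changes sign at most $d$ times. Since $N$ cycles need $2N-1$ sign changes, we get $N\le(d+1)/2$.

Let $\mathbf e=(0,1)$ be the direction of $\kappa$. The vector $(-\mu,1)$ has $z=0$, so $\mathcal H(-\mu,1)=b\,\mathbf e$ and $\|\mathcal H^{-1}\mathbf e\|=\sqrt2/b$. In an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\omega_j$,
$$k(t)=\sum_jc_j(1-e^{-\omega_jt}),\qquad c_j=\tau\,\mathbf e_j\theta_j^*.$$
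Two applications of Cauchy–Schwarz give
$$\sum_j|c_j|\,\omega_j^{1/2}\le\sqrt2,\qquad\sum_j|c_j|\,\omega_j^{-1/2}\le2/b.\tag{11}$$
On the hyperplane $\kappa=0$ we have $\theta^\top\mathcal H\theta\ge\varepsilon\|\theta\|^2$ by (6). So at most one $\omega_j$ is smaller than $\varepsilon$.

**Step 2: the time window.** Put $t_-=\delta^2/32$ and $t_+=64\delta^{-2}(W+1)e^W$. By (11), the variation of $k$ on $[0,t_-]$ is at most $\sqrt{2t_-}=\delta/4$. On $[t_+,\infty)$ there are two cases.

- If $W=2\ell$, the variation of $k$ is at most $2/(b\sqrt{t_+})\le\delta/4$.
- If $W=\log(1/\varepsilon)$, the terms with $\omega_j\ge\varepsilon$ have variation at most $\sqrt{2/\varepsilon}\,e^{-\varepsilon t_+}\le\delta/4$. The remaining term, if there is one, is monotone.

Consider the $2N$ intervals that witness $N=N_\delta(k)$. None lies in $[0,t_-]$, at most one lies in $[t_+,\infty)$, and at most two contain $t_-$ or $t_+$ in their interior. So $J\ge2N-3$ consecutive intervals lie in $[t_-,t_+]$. We may assume $J\ge2$.

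Let $\chi(t)=tk'(t)$. The mean value theorem in the variable $\log t$ gives points $\xi_1<\dots<\xi_J$ in $[-O(1),W+O(K)]$ at which $\chi(e^{\xi_i})$ alternates in sign and
$$|\chi(e^{\xi_i})|\ge\delta/\log(t_+/t_-)\ge e^{-O(K)}.\tag{12}$$
Choose $\zeta_j\in(\xi_j,\xi_{j+1})$ with $\chi(e^{\zeta_j})=0$.

**Step 3: the Blaschke inequality.** Let $\eta=1/(W+2)$ and $\beta=1/(1-\eta)\in(1,2]$. In the sector $|\arg t|<\pi/(2\beta)$ we have $\operatorname{Re}t\ge\eta|t|$. For $v>0$,
$$ve^{-\eta v}\le\eta^{-3/2}\min\{v^{1/2},v^{-1/2}\}.$$
Taking $v=\omega_j|t|$ and using (11), we find that in this sector
$$|t^{-1/2}\chi(t)|\le2\eta^{-3/2},\qquad|t^{1/2}\chi(t)|\le2\eta^{-3/2}/b.$$

We use a standard consequence of the maximum principle. If $F$ is bounded and analytic on the right half-plane and vanishes at distinct points $v_j>0$, then
$$|F(v)|\le\sup|F|\cdot\prod_j\frac{|v-v_j|}{v+v_j}\qquad(v>0).$$
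Apply this to both functions $t^{\mp1/2}\chi(t)$ in the variable $v=t^\beta$. With (12), it gives
$$\sum_j\log\coth\frac{\beta|\xi_i-\zeta_j|}2\le E(\xi_i)+O(K)\qquad(1\le i\le J).\tag{13}$$

**Step 4: counting.** For $v>0$ we have $\log\coth(v/2)=2\sum_{r\text{ odd}}e^{-rv}/r$. Define
$$\Gamma(u)=2\sum_{r\text{ odd},\ r\le W+2}\frac{e^{-r\beta|u|}}r,\qquad U(u)=\sum_{j=1}^J\Gamma(u-\xi_j).$$
For $j<i$, the zero $\zeta_j$ is closer to $\xi_i$ than $\xi_j$ is. For $j\ge i$, it is closer than $\xi_{j+1}$ is. Since $\Gamma(0)=O(K)$, (13) implies $U(\xi_i)\le E(\xi_i)+O(K)$.

The function $U$ is convex between consecutive points $\xi_i$, and $E$ is concave. Hence $U\le E+O(K)$ on all of $[\xi_1,\xi_J]$. Outside this interval $U$ decays exponentially at rate at least $1$, so the two tails have total integral at most $U(\xi_1)+U(\xi_J)=O(W+2)$. Therefore
$$J\int_{\mathbb R}\Gamma=\int_{\mathbb R}U\le\pi^2\Phi(W)+O((W+2)K).$$
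On the other hand,
$$\int_{\mathbb R}\Gamma=\frac4\beta\sum_{r\text{ odd},\ r\le W+2}r^{-2}\ge\max\Big\{2,\ \frac{\pi^2}2-O(\eta)\Big\}.$$
As $\eta\Phi(W)=O(W)$, we get $J\le2\Phi(W)+O((W+2)K)$. This proves the bound for $k$.

**Step 5: the prior strength.** By Theorem 4.6(ii), whose proof is independent of this one, $a+k$ has total variation at most $\sqrt2$. It therefore changes by more than $\delta/2$ on at most $3/\delta$ of the intervals that witness $N_\delta(a)$. Discard the cycles containing those intervals. On every remaining interval, $k$ moves by at least $\delta/2$ in the direction opposite to $a$. Hence $N_\delta(a)\le N_{\delta/2}(k)+1+3/\delta$. $\square$

### Proof of Theorem 4.2

Implicit constants in this proof are absolute. Since $V\le W$, we have $b\le e^{-V/2}$, $\varepsilon\le e^{-V}$ and $1/n\le2\varepsilon$. Take $f$, $\phi$, $h_j$, $t_{\rm in}$ and $t_{\rm out}$ from Lemma B.1.

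**Step 1: the matrix.** Define
$$\Psi(t)=2f'(t)+bf(t)-\tfrac b2e^{-h_0t}=\sum_{j=0}^m\psi_je^{-h_jt},$$
where $\psi_0=-b/2$ and $\psi_j=(b-2h_j)c_j$ for $j\ge1$. Lemma B.1(iii) and $b/\sqrt{h_0}\le e^{-D/4}$ give $\sum_j|\psi_j|/\sqrt{h_j}=O(V^{-2})$. For $0\le j\le m$ set
$$s_j=\pm\sqrt{\tfrac n{n+1}(h_j-\varepsilon)},\qquad\mu_j=\sqrt{\psi_j/s_j},$$
choosing the sign so that $\psi_js_j\ge0$. Since $h_j\ge h_0\ge2\varepsilon$, we have $h_j/4\le s_j^2\le h_j$. Thus
$$\sum_{j=0}^m\mu_j^2=O(V^{-2}).\tag{14}$$
Also set
$$h_*=\frac{d-\sum_jh_j}{d-m-1},\qquad s_*=\sqrt{\tfrac n{n+1}(h_*-\varepsilon)},\qquad\mu_*=\Big(1-\sum_j\mu_j^2\Big)^{1/2}.$$
Choose orthonormal vectors $v_0,\dots,v_m,v_*$ with $\mu=\sum_j\mu_jv_j+\mu_*v_*$. Let $Av_j=s_jv_j$, and let $A=s_*I$ on $\mathcal S=\{v_0,\dots,v_m\}^\perp$.

Then $\|A\|_F^2=\frac n{n+1}d(1-\varepsilon)=n\varepsilon$, so (6) holds. The matrix $H$ has eigenvalue $h_j$ on $v_j$ and $h_*$ on $\mathcal S$. Each of $h_*,s_*,\mu_*,\tau$ equals $1+O(\rho)$.

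**Step 2: an integral equation for $\kappa$.** Let $\|\cdot\|_\infty$ be the supremum norm on $[0,t_{\rm out}]$, and define
$$\mathcal M_hg(t)=\int_0^the^{-h(t-s)}g(s)\,ds,\qquad\mathcal Lg(t)=g(t)+\mathcal M_1g(t)+b\int_0^tg.$$
Each $\mathcal M_h$ has operator norm at most $1$. Comparing kernels in $L^1$ gives $\|\mathcal M_{h_*}-\mathcal M_1\|=O(\rho)$.

By (7), $p$ stays in the span of $v_0,\dots,v_m,v_*$, with coordinates
$$p_j=\mu_j\Big[\frac{s_j}{h_j}(1-e^{-h_jt})-\mathcal M_{h_j}\kappa\Big],\qquad j\in\{0,\dots,m,*\}.\tag{15}$$
Integrating the equation for $\kappa$ gives $\kappa+b\int_0^t(\kappa-\tau)=\mu^\top p$. Substitute (15), and use $\mu_j^2s_j=\psi_j$ and (14). The result is
$$\mathcal L\kappa=1-e^{-t}+b\tau t+\int_0^t\Psi+O\big(\rho(1+\|\kappa\|_\infty)\big).\tag{16}$$

**Step 3: stability.** Let $\lambda_\pm=(2+b\pm\sqrt{4+b^2})/2$. The causal convolution operator $\mathcal L$ has Laplace symbol
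$$1+\frac1{s+1}+\frac bs=\frac{(s+\lambda_-)(s+\lambda_+)}{s(s+1)}.$$
Hence
$$\mathcal L^{-1}=(I-\mathcal M_{\lambda_-})\big(I-(1-\lambda_+^{-1})\mathcal M_{\lambda_+}\big),$$
and this operator has norm at most $4$. Since $b\int_0^tg=\mathcal Lg-g-\mathcal M_1g$, we also have
$$\Big\|\mathcal L^{-1}\Big(b\int_0^tg\Big)\Big\|_\infty\le9\|g\|_\infty.\tag{17}$$

Let $F=\frac12(1-e^{-2t})+f$, so that $\|F\|_\infty\le2$. Lemma B.1 gives $|f(0)|+\|f'\|_\infty=O(\rho)$. Integration by parts then gives $\mathcal M_1f=f+O(\rho)$, so
$$\mathcal M_1F=\tfrac12-e^{-t}+\tfrac12e^{-2t}+f+O(\rho),\tag{18}$$
$$\mathcal LF=1-e^{-t}+\tfrac b2t+2f+b\int_0^tf+O(\rho).$$
Subtracting the last equation from (16) and using the definition of $\Psi$, we get
$$\mathcal L(\kappa-F)=b\int_0^t\Big(\tau-\tfrac12-\tfrac12e^{-h_0s}\Big)ds+O\big(\rho(1+\|\kappa\|_\infty)\big).$$
The integrand is $O(\rho)$, because $h_0t_{\rm out}=V^{-5}$. By (17) and $\|\mathcal L^{-1}\|\le4$,
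$$\|\kappa-F\|_\infty=O\big(\rho(1+\|\kappa\|_\infty)\big).$$
Since $\rho\le2/C$, for large $C$ we can absorb the term $\|\kappa\|_\infty\le2+\|\kappa-F\|_\infty$. Thus $\|\kappa-F\|_\infty=O(\rho)$.

**Step 4: the predictor.** On $[t_{\rm in},t_{\rm out}]$ we have $f=\frac12\sin\phi+O(\rho)$. By Step 3, (15) and (18),
$$\kappa=\tfrac12+f+O(\rho),\qquad p_*=\tfrac12-f+O(\rho).$$
For $j\le m$, (15) gives $|p_j|=O(\mu_j/\sqrt{h_j})$, so $\sum_{j\le m}h_jp_j^2=O(\rho^2)$ by (14). Both $s_j^2$ and $\varepsilon$ are at most $h_j$, and $\|\mu-v_*\|=O(\rho)$. With vector errors in Euclidean norm, it follows that
$$Ap=(\tfrac12-f)\mu+O(\rho),\qquad A\mu=\mu+O(\rho),\qquad\varepsilon\|p\|^2=O(\rho^2).$$
Now (7) gives (4).

For a unit task $w\in\mathcal S$, put $z_w=p+\kappa w$. Then $\mathbb E_G\hat w=Az_w=a\mu+kw+O(\rho)$. By (6),
$$\mathbb E_G\|\hat w-Az_w\|^2=\|Az_w\|^2/n+\varepsilon\|z_w\|^2=O(\rho^2).$$
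This proves (5). $\square$

### Proof of Corollary 4.3

The upper bounds follow from Theorem 4.1. For the lower bounds, take $V=\min\{W,c_\delta\sqrt d\}$ with $c_\delta>0$ small, and let $C'_\delta=c_\delta^{-2}$. If $V$ is below a constant depending on $\delta$, both lower bounds are trivial.

Otherwise Theorem 4.2 applies with $C\rho\le(1-\delta)/2$. By (4), each of $a$ and $k$ has at least $\Phi(V)-CV\log V-2$ cycles of amplitude $\delta$. To conclude, note that $\Phi(V)\ge V^2/(8\pi^2)$, and that $V=W$ when $d\ge C'_\delta W^2$. $\square$

### Proof of Corollary 4.4

Write $Q=(A,q)$, and set $\tilde Q=Q/R$, $\tilde\theta=R\theta$ and $s=R^2t$. The output (1) is bilinear in $Q$ and $\theta$, so this substitution preserves the loss and both strengths. The flow becomes
$$\frac{d\tilde\theta}{ds}=-\tfrac12\nabla_{\tilde\theta}L_{\rm train},\qquad\frac{d\tilde Q}{ds}=-\frac1{2R^4}\nabla_{\tilde Q}L_{\rm train}.$$
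At $R^{-4}=0$ this is the frozen flow. On a compact time interval, solutions of this polynomial system depend continuously on $R^{-4}$ and on the initial point. The strengths are continuous in the weights. The finitely many inequalities that witness the cycles therefore persist with $\delta'$ in place of $\delta$. $\square$

### Proof of Theorem 4.5

Work in an orthonormal eigenbasis of $A$, with eigenvalues $s_j>0$. The eigenvalues of $H$ are $h_j=\frac{n+1}ns_j^2+\varepsilon$. The hypothesis says that $s_j^2\ge n\varepsilon/(n+1)$. In this range, $s_j/h_j$ is a nonincreasing function of $h_j$.

Let $v=\dot\kappa$. Differentiating (7) shows that $\dot p_j=\mu_jr_j$, where
$$\dot r_j=-h_j(r_j+v),\qquad r_j(0)=s_j.$$
It also shows that
$$\dot v=-S-cv,\qquad S=\sum_j\mu_j^2h_jr_j,\qquad c=b+\sum_j\mu_j^2h_j.$$
We have $v(0)=\mu^\top A\mu+b\tau>0$. If $v$ never vanishes, take $t_*=\infty$. Otherwise let $t_*$ be its first zero. Then $\dot v(t_*)\le0$, so $S(t_*)\ge0$. Moreover,
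$$r_j(t_*)=h_je^{-h_jt_*}\Big[\frac{s_j}{h_j}-\int_0^{t_*}e^{h_js}v(s)\,ds\Big].$$
The bracket is nonincreasing in $h_j$. So there is a number $\bar h$ with $(\bar h-h_j)r_j(t_*)\ge0$ for all $j$. For $t\ge t_*$, this gives
$$S_0(t):=\sum_j\mu_j^2h_jr_j(t_*)e^{-h_j(t-t_*)}\ge e^{-\bar h(t-t_*)}S(t_*)\ge0.$$
The function $u=-v$ satisfies $u(t_*)=0$ and
$$\dot u+cu=S_0(t)+\int_{t_*}^t\sum_j\mu_j^2h_j^2e^{-h_j(t-s)}u(s)\,ds.$$
After multiplication by $e^{ct}$ and integration, this is a linear Volterra equation with nonnegative source and kernel. Its Picard iterates are nonnegative, so $u\ge0$ on $[t_*,\infty)$. Since $k=\tau\kappa$ with $\tau>0$, the claim follows. $\square$

### Proof of Theorem 4.6

**(i) and (ii).** In $L^2$, the flow is $\dot T=\mathcal K(y-T)$, where $\mathcal K=\sum_i\varphi_i\otimes\varphi_i$. Let $e_j$ be orthonormal eigenfunctions spanning the range of $\mathcal K$, with eigenvalues $\omega_j>0$. Subscripts denote coefficients in this system. Then
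$$T=\sum_j(1-e^{-\omega_jt})\,y_je_j.$$
For any $g\in L^2$, the total variation of $\langle T,g\rangle$ is at most
$$\sum_j|y_jg_j|\le\sqrt{1+b}\,\|g\|.$$
Taking $g=\tilde y/b$ and $g=\bar y$ proves (ii).

By (3), $L_{\rm test}$ is a constant plus $\sum_j\big((1-e^{-\omega_jt})y_j-\bar y_j\big)^2$. Each summand is the square of a monotone function. It first decreases and then increases, where either phase may be empty. Its total increase is thus at most its limit $\tilde y_j^2$. Summing over $j$ proves (i).

**(iii).** We first build a flow in $\mathbb R^{2N+1}$. Set $\Delta_0=1$ and $\Delta_j=(-1)^j(B-1)/(2N)$ for $1\le j\le2N$. Then $\sum_j\Delta_j=1$, $\sum_j|\Delta_j|=B$, and $|\Delta_j|>\delta$ for $j\ge1$. Define vectors by
$$\mathbf g_j=\sqrt{b|\Delta_j|/B},\qquad\mathbf y_j=b\Delta_j/\mathbf g_j,\qquad\mathbf f=\mathbf y-\mathbf g.$$
They satisfy $\|\mathbf g\|^2=\langle\mathbf y,\mathbf g\rangle=b$ and $\|\mathbf y\|^2=1+b$. Hence $\mathbf f$ is a unit vector orthogonal to $\mathbf g$.

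For $\mathcal K=\operatorname{diag}(\omega_j)\succ0$, the flow $\dot{\mathbf T}=\mathcal K(\mathbf y-\mathbf T)$ from zero has
$$\langle\mathbf T,\mathbf g\rangle/b=\sum_j\Delta_j(1-e^{-\omega_jt}).$$
If all ratios $\omega_j/\omega_{j+1}$ are large enough, this function passes arbitrarily close to the successive partial sums of the $\Delta_j$. It then has $N$ cycles of amplitude strictly above $\delta$, and total variation arbitrarily close to $B$. Both properties are witnessed at finitely many times, so they survive small perturbations.

We now realize this flow by linear attention. Rescale time so that $\mathbf g^\top\mathcal K\mathbf g=b^2$, and put $\mathbf u=\mathcal K\mathbf g/b$. By Cauchy–Schwarz, $\mathcal K-\mathbf u\mathbf u^\top$ is positive semidefinite with kernel $\mathbb R\mathbf g$. Pass to an orthonormal eigenbasis $e_0=\mathbf g/\sqrt b,\ e_1,\dots,e_{2N}$ of this matrix. In this basis,
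$$\mathcal K=\sum_{i\ge1}D_ie_ie_i^\top+\mathbf u\mathbf u^\top,\qquad D_i>0,\qquad\mathbf u_0=\sqrt b,\qquad\mathbf f_0=0.$$
After a small perturbation that keeps $\|\mathbf f\|=1$, we may assume $\mathbf f_i,\mathbf u_i\ne0$ for all $i\ge1$. Set $\lambda_0=s_0=1$ and $w_0\sim\mathcal N(0,b)$. For $i\ge1$ set
$$\lambda_i=D_i\frac{\mathbf f_i^2}{\mathbf u_i^2},\qquad s_i=\frac{\mathbf u_i}{\mathbf f_i\lambda_i},\qquad w_i=\frac{\mathbf f_i}{\sqrt{\lambda_i}}.$$
Take covariates $\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_i)$, and take $A=\operatorname{diag}(s_i)$.

Identify $e_0$ with $w_0x_0/\sqrt b$ and $e_i$ with $x_i/\sqrt{\lambda_i}$. These random variables are orthonormal, and under this identification $\bar y=\mathbf f$ and $\tilde y=\mathbf g$.

First replace $G$ by its limit $\Lambda$. For $i\ge1$, the feature multiplying $p_i$ is $s_i\lambda_ix_i=\pm\sqrt{D_i}\,e_i$. The feature multiplying $\kappa$ is $\sum_is_i\lambda_iw_ix_i=\mathbf u$. The feature $x_0$ multiplying $p_0$ is orthogonal to the target and to all other features, so $p_0$ stays zero. The frozen model therefore follows the flow constructed above.

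Finally, the coefficients of the quadratic loss at finite $n$ converge to those of this limit as $n\to\infty$, and $k=\kappa$ for every $n$. Both properties thus hold for all sufficiently large finite $n$. $\square$
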